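# A SHORT PROOF OF A CORRECTED THEOREM ON DIRECTION ESTIMATION VIA HILBERT-SCHMIDT INDEPENDENCE CRITERION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang and Yin (2015) state that maximizing a Gaussian-kernel Hilbert-Schmidt Independence Criterion identifies the direction of a single-index model, and yields a consistent, asymptotically normal estimator, when the index is independent of the complementary projection of the predictors. We show that identification and consistency are false as stated: under their hypotheses, the estimator can be almost orthogonal to the truth in the limit. We give a short, self-contained proof of a corrected theorem. With the Gaussian kernel, one added condition on the bandwidth gives all three conclusions. With the kernel $-\log(1+x^2)$, no added condition is needed. In both cases compact support can be relaxed to finite second moments, with a finite fourth moment of the index for normality. Within a class of smooth translation-invariant kernels, we determine exactly which ones make the original identification statement true.

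*Key words and phrases:* Asymptotic normality, central subspace, counterexample, Hilbert-Schmidt independence criterion, single-index models.

## 1. Introduction

In a single-index regression, the response depends on the predictors through one linear combination. A natural way to find that combination, without fitting a link function, is to maximize a measure of its dependence with the response. Sheng and Yin (2013) did this with distance covariance. Zhang and Yin (2015), hereafter ZY, did it with the Hilbert-Schmidt Independence Criterion (HSIC, Gretton et al. (2008)) and a Gaussian kernel. Their main result consists of identification, consistency, and asymptotic normality (their Propositions 1, 2, and 3).

This result is restated by Wu, Deng, and Chen (2021), who develop a sparse version of the method. The work closest to ours is Chen et al. (2026), on responses in metric spaces. They point out that leaving the true direction both adds noise and rescales the index, and they obtain identification under an additional spectral condition. Their limit theorem assumes four moments of the predictors, a separated maximum, and a negative definite Hessian. For the related problem of feature selection, Liu and Ruan (2024) use binary responses to show that maximizing HSIC can discard a relevant predictor.

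The result of ZY cannot be proved at its stated strength, because their Propositions 1 and 2 are false. Their Proposition 3 invokes further conditions from a supplement that we have not seen. Its conclusion also fails in our counterexample, where the data are bounded and the Hessian at the true direction is nonsingular.

We prove all three conclusions under the hypotheses of ZY's Proposition 1 and a scale condition, (S) below. For a class of kernels that we characterize, (S) is automatic. The Fourier factorization used for identification is that of ZY and Sheng and Yin (2013). We claim no novelty for the idea of adding a scale condition, and we have not compared (S) with the condition in the supplement of Chen et al. (2026).

The main simplification is in the limit law. Given the indices and the responses, the score is linear in the remaining predictors, so one conditional variance and the ordinary central limit theorem suffice. We need no central limit theorem for U-statistics, no Lagrange multiplier, and no expansion of the estimated response bandwidth or of a whitening matrix. Nonsingularity of the Hessian follows from (S), and the limiting covariance has a closed form.

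Section 2 states the corrected theorem. Section 3 contains the counterexamples and the characterization, and Section 4 is a brief discussion. The propositions are proved in the Appendix.

## 2. Methodology

### 2.1. Definitions

Let $\mathbf X\in\mathbb R^p$, $p\ge2$, and let $Y$ be real. A subspace with basis $\beta$ is a dimension reduction subspace if $Y\perp\!\!\!\perp\mathbf X\mid\beta^T\mathbf X$. The central subspace is a dimension reduction subspace contained in all the others. The following are the hypotheses of ZY's Proposition 1, with compact support omitted.

**(A)** $(\mathbf X,Y)$ has finite second moments, and $\Sigma=\mathrm{Var}(\mathbf X)$ is nonsingular. The vector $\eta$ spans the central subspace, $(\eta,\alpha)^T\Sigma(\eta,\alpha)=\mathbf I_p$, and $\eta^T\mathbf X\perp\!\!\!\perp\alpha^T\mathbf X$.

Put $U=\eta^T(\mathbf X-\mathrm E\mathbf X)$ and $\mathbf Z=\alpha^T(\mathbf X-\mathrm E\mathbf X)$. Under (A),
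$$\mathbf Z\perp\!\!\!\perp(U,Y),\qquad \mathrm E\mathbf Z=0,\qquad \mathrm{Var}(\mathbf Z)=\mathbf I_{p-1}.\tag{2.1}$$
Also, $U$ and $Y$ are dependent, since otherwise the central subspace would be $\{0\}$.

Throughout, a *weight* is a positive, even, continuous function $w$ on $\mathbb R\setminus\{0\}$ with $\int(|t|+t^2)w(t)dt<\infty$. Its kernel is
$$K(x)=K(0)-\int(1-\cos tx)\,w(t)\,dt.\tag{2.2}$$
Thus $K$ is even, and $K'$ and $K''$ are bounded and continuous. The standard normal density gives the Gaussian kernel $e^{-x^2/2}$. The weight $e^{-|t|}/|t|$ gives the logarithmic kernel $-\log(1+x^2)$, as one sees by differentiating in $x$.

Let $(\mathbf X',Y')$ be an independent copy of $(\mathbf X,Y)$, let $L(y)=\exp\{-y^2/(2\sigma_Y^2)\}$ with $\sigma_Y^2=\mathrm{Var}(Y)$, and let
$$B(y,y')=L(y-y')-\mathrm EL(y-Y)-\mathrm EL(Y-y')+\mathrm EL(Y-Y').$$

**Definition 1.** For $\beta\in\mathbb R^p$,
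$$H(\beta)=\mathrm E[K(\beta^T(\mathbf X-\mathbf X'))B(Y,Y')].$$
We write $\mathcal M$ for the set of maximizers of $H$ subject to $\beta^T\Sigma\beta=1$.

With the Gaussian kernel and $\beta^T\Sigma\beta=1$, this is the criterion of ZY. For any weight it is the HSIC of the positive definite kernel $K(x-x')-K(x)-K(x')+K(0)$, because $B$ is centered in each argument. Such kernels, including those with nonintegrable weights, are well known (Sejdinovic et al. (2013); Böttcher, Keller-Ressel, and Schilling (2018)).

### 2.2. Property

Let $\nu$ be the $N(0,\sigma_Y^{-2})$ law, and define
$$D(t)=\int\big|\mathrm Ee^{itU+isY}-\mathrm Ee^{itU}\mathrm Ee^{isY}\big|^2\nu(ds),\qquad h(c)=H(c\eta).$$
We consider two conditions.

**(S)** $h(c)\le h(1)$ for $0\le c\le1$.

**(M)** $t\,w(t)$ is nonincreasing on $(0,\infty)$.

Condition (S) says that widening the bandwidth does not increase the criterion at the true index. Condition (M) concerns only the kernel. It holds for the logarithmic kernel and fails for the Gaussian kernel.

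**Proposition 1.** *Assume (A). For all $c\in\mathbb R$ and $v\in\mathbb R^{p-1}$,*
$$H(c\eta+\alpha v)=\int\big|\mathrm Ee^{itv^T\mathbf Z}\big|^2D(ct)\,w(t)\,dt.\tag{2.3}$$
*Condition (M) implies (S), and (S) implies $\mathcal M=\{\eta,-\eta\}$. Without either condition, every maximizer of $H$ subject to $\beta^T\Sigma\beta\le1$ is a nonzero multiple of $\eta$.*

Formula (2.3) locates the error in ZY. Their argument correctly gives $H(c\eta+\alpha v)\le h(c)$, and then identifies $h(c)$ with $h(1)$ by scale invariance. That invariance requires the bandwidth to be rescaled along with the index. In the integral they have obtained, the bandwidth is still one.

### 2.3. Estimation

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample, with sample covariance matrix $\hat\Sigma$ and sample response variance $\hat\sigma_Y^2$. Form the matrix with entries $\exp\{-(Y_i-Y_j)^2/(2\hat\sigma_Y^2)\}$, subtract its row and column means, and add its grand mean. Call the result $(B_{ij})$.

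**Definition 2.** The estimator $\eta_n$ is any measurable maximizer of
$$H_n(\beta)=\frac1{n^2}\sum_{i,j}K(\beta^T(\mathbf X_i-\mathbf X_j))B_{ij}$$
subject to $\beta^T\hat\Sigma\beta=1$.

Almost surely, this is defined for all large $n$. With the Gaussian kernel it is the estimator of ZY. To state limits we choose its sign so that $\eta^T\Sigma\eta_n\ge0$. If $\eta_n\to\eta$ and the first coordinate of $\eta$ is positive, this eventually agrees with ZY's rule that the first nonzero coordinate be positive. Their rule is discontinuous at $\eta$ when the first coordinate is zero.

### 2.4. Asymptotic properties

**Proposition 2.** *Under (A), the distance from $\eta_n$ to $\mathcal M$ tends to zero almost surely. If (S) also holds, then $\eta_n\to\eta$ almost surely.*

Define
$$a(u,y)=2\mathrm E[K'(u-U)B(y,Y)],\qquad \lambda=h'(1),\qquad \gamma=\lambda+2\int t^2D(t)w(t)\,dt.$$

**Proposition 3.** *Assume (A), (S), and $\mathrm EU^4<\infty$. Then $\gamma>0$ and $\sqrt n(\eta_n-\eta)\to N(0,V_{11})$ in distribution, where*
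$$V_{11}=\frac{\mathrm E\,a(U,Y)^2-\lambda^2}{\gamma^2}\,(\Sigma^{-1}-\eta\eta^T)+\frac{\mathrm EU^4-1}{4}\,\eta\eta^T.$$
*The limit law remains valid if (S) is replaced by $\mathcal M=\{\eta,-\eta\}$ and $\gamma\ne0$.*

In particular, with the logarithmic kernel all three conclusions of ZY hold under the hypotheses of their Proposition 1 alone.

## 3. Examples

### 3.1. The Gaussian kernel

**Proposition 4.** *Take the Gaussian kernel and $p=2$. For every $m\ge3$ there is a compactly supported law satisfying (A), with $\Sigma=\mathbf I$, binary $Y$, and $\gamma>0$, such that $|\eta^T\beta|<1/m$ for every $\beta\in\mathcal M$. Consequently, $\limsup_n|\eta^T\eta_n|<1/m$ almost surely.*

This disproves Propositions 1 and 2 of ZY. The calculations use the following fact. If $Y\in\{0,1\}$ has mean $q\in(0,1)$, then $L(y-y')=1-\{1-L(1)\}(y-y')^2$. Hence, with $\kappa=2\{1-L(1)\}>0$,
$$B(y,y')=\kappa(y-q)(y'-q),\qquad D(t)=\kappa\big|\mathrm E[(Y-q)e^{itU}]\big|^2.\tag{3.1}$$

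With normal predictors, identification can either fail or hold.

**Model 1: Binary response model.** Let $\mathbf X\sim N(0,\mathbf I_2)$, let $\phi$ be the standard normal density, and put $g_R(u)=ue^{-u^2/26}1\{|u|\le R\}$. For small $\epsilon=\epsilon(R)>0$, set
$$P(Y=1\mid\mathbf X)=\tfrac12+\epsilon\,g_R(X_1)/\phi(X_1).$$
Then (A) holds with $\eta=(1,0)^T$. By (3.1), $D(t)/\epsilon^2$ converges uniformly to a positive multiple of $t^2e^{-13t^2}$ as $R\to\infty$. By (2.3), $H(c,\sqrt{1-c^2})/\epsilon^2$ then converges to a positive multiple of $c^2(3/2+12c^2)^{-3/2}$. The ratio of its values at $c=1/2$ and $c=1$ is $3^{3/2}/4>1$. So $\eta\notin\mathcal M$ for large $R$.

**Model 2: Normal linear model.** Assume (A), with $(U,Y)$ jointly normal with correlation $\rho\neq0$. Then
$$D(t)=e^{-t^2}\int e^{-s^2}(e^{-\rho ts}-1)^2\phi(s)\,ds=e^{-t^2}\sum_{j\ge1}d_jt^{2j}.$$
Here $d_j\ge0$, because $\cosh2x-2\cosh x+1$ has nonnegative Taylor coefficients. With $x=c^2$, it follows that $h(c)$ is a nonnegative combination of the functions $x^j(x+1/2)^{-j-1/2}$, $j\ge1$. The $j$th function increases on $[0,j]$. Hence (S) holds, and Propositions 1 to 3 apply to the original estimator.

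### 3.2. The choice of kernel

**Proposition 5.** *For a weight $w$ as in Section 2.1, the following are equivalent: (i) $\eta\in\mathcal M$ for every compactly supported law satisfying (A) with $p=2$; (ii) $\mathcal M=\{\eta,-\eta\}$ for every law satisfying (A); (iii) condition (M).*

Condition (M) forces $w(t)\ge w(1)/t$ on $(0,1)$. So no integrable weight in our class makes the original statement true. In particular, multiplying the Gaussian bandwidth by a constant does not help.

## 4. Discussion

The corrected theorem offers a choice between keeping the Gaussian kernel and assuming (S), and changing the kernel and adding no assumption. For population identification alone, Proposition 1 gives a third option, which is to relax the constraint to $\beta^T\Sigma\beta\le1$ with the bandwidth fixed at one. Wu, Deng, and Chen (2021) use a matrix relaxation of this kind in their algorithm.

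The distance covariance weight $t^{-2}$ satisfies (M), which explains why rescaling causes no difficulty in Sheng and Yin (2013). That weight lies outside our smooth class. Our results concern global maximizers and rely on the independence in (A). We make no claim about the relative efficiency of different kernels.

## Appendix

**Proof of Proposition 1.** Since $L$ is the characteristic function of $\nu$,
$$B(y,y')=\int(e^{isy}-\mathrm Ee^{isY})\overline{(e^{isy'}-\mathrm Ee^{isY})}\,\nu(ds).$$
Therefore $D(t)=\mathrm E[e^{it(U-U')}B(Y,Y')]$. This function is nonnegative, even, and continuous, with $D(0)=0$. It is not identically zero, since $U$ and $Y$ are dependent. For $\beta=c\eta+\alpha v$, (2.1) gives
$$\mathrm E[e^{it\beta^T(\mathbf X-\mathbf X')}B(Y,Y')]=\big|\mathrm Ee^{itv^T\mathbf Z}\big|^2D(ct).$$
Insert (2.2) into Definition 1 and use $\mathrm EB(Y,Y')=0$ to get (2.3). Fubini's theorem applies because $B$ is bounded and $0\le1-\cos tx\le t^2x^2/2$.

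Let $v\ne0$. The support of $v^T(\mathbf Z-\mathbf Z')$ contains some $z\ne0$, and $|\mathrm Ee^{itv^T\mathbf Z}|=1$ forces $tz\in2\pi\mathbb Z$. So the first factor in (2.3) is less than one for almost every $t$, and
$$H(c\eta+\alpha v)<h(|c|)\quad(c\ne0),\qquad H(\alpha v)=0<h(1).$$
As $\beta^T\Sigma\beta=c^2+\|v\|^2$, both assertions about maximizers follow. Finally, under (M), for $0<c\le1$,
$$h(c)=\int D(t)\,c^{-1}w(t/c)\,dt\le\int D(t)\,w(t)\,dt=h(1).\qquad\square$$

**Lemma 1.** *Under (A), almost surely, $\epsilon_n=\max_{i,j}|B_{ij}-B(Y_i,Y_j)|\to0$, and $H_n$ and its first two derivatives converge to those of $H$ uniformly on compact sets.*

**Proof.** Since $\hat\sigma_Y\to\sigma_Y$, the estimated response kernel converges uniformly to $L$. Since $L$ has bounded variation, the Glivenko-Cantelli theorem gives $n^{-1}\sum_jL(y-Y_j)\to\mathrm EL(y-Y)$ uniformly in $y$. Averaging handles the grand mean, so $\epsilon_n\to0$.

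On a compact set of $\beta$, the function $K(\beta^T(x-x'))$ and its first two derivatives in $\beta$ are continuous and bounded by $C(1+\|x\|^2+\|x'\|^2)$. We may therefore replace $B_{ij}$ by $B(Y_i,Y_j)$. The diagonal terms contribute $O(1/n)$.

Hoeffding's (1961) strong law says that the average of an integrable function over distinct pairs from an i.i.d. sample converges almost surely to its mean. Apply it to the supremum and infimum of each entry of the summand over a small ball of $\beta$. By dominated convergence, their means become arbitrarily close as the ball shrinks. A finite cover gives uniform convergence. $\square$

**Proof of Proposition 2.** Almost surely $\hat\Sigma\to\Sigma$, so $\eta_n$ is bounded and each limit point $b$ satisfies $b^T\Sigma b=1$. If $\beta^T\Sigma\beta=1$, then $H_n(\eta_n)\ge H_n(\beta/(\beta^T\hat\Sigma\beta)^{1/2})$. Lemma 1 gives $H(b)\ge H(\beta)$, so $b\in\mathcal M$. Under (S), Proposition 1 and the sign convention give $b=\eta$. $\square$

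**Proof of Proposition 3.** Under (S), $\mathcal M=\{\eta,-\eta\}$ and $\lambda=h'(1)\ge0$, so $\gamma>0$. It thus suffices to assume $\mathcal M=\{\eta,-\eta\}$ and $\gamma\ne0$. Remove the constraint by setting
$$\rho_n(v)=\{(\eta+\alpha v)^T\hat\Sigma(\eta+\alpha v)\}^{1/2},\qquad G_n(v)=H_n\Big(\frac{\eta+\alpha v}{\rho_n(v)}\Big).$$
By Proposition 2, eventually $\eta_n=(\eta+\alpha v_n)/\rho_n(v_n)$, where $v_n\to0$ and $\nabla G_n(v_n)=0$.

*Step 1: The Hessian.* By Lemma 1, $\nabla^2G_n\to\nabla^2G$ uniformly near zero, where
$$G(v)=H\Big(\frac{\eta+\alpha v}{(1+\|v\|^2)^{1/2}}\Big)=H\big(\eta+\alpha v-\tfrac12\|v\|^2\eta+O(\|v\|^3)\big).$$
By (2.1) and $K''(x)=-\int t^2\cos(tx)w(t)dt$,
$$\nabla^2G(0)=\mathrm E[K''(U-U')B(Y,Y')(\mathbf Z-\mathbf Z')(\mathbf Z-\mathbf Z')^T]-\lambda\mathbf I=-\gamma\mathbf I.$$
Integrating $\nabla^2G_n$ along the segment from $0$ to $v_n$ gives
$$\nabla G_n(0)=\{\gamma\mathbf I+o_p(1)\}v_n.\tag{A.1}$$

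*Step 2: The score.* Put $\hat\sigma=\rho_n(0)$, the sample standard deviation of the $U_i$, and $r=\alpha^T\hat\Sigma\eta/\hat\sigma^2$. Since $K'$ is odd and $(B_{ij})$ is symmetric, differentiation gives exactly
$$\nabla G_n(0)=\frac1{n\hat\sigma}\sum_ia_{ni}(\mathbf Z_i-rU_i),\qquad a_{ni}=\frac2n\sum_jK'\Big(\frac{U_i-U_j}{\hat\sigma}\Big)B_{ij}.$$

Write $a_i=a(U_i,Y_i)$. We claim that $\delta_n=n^{-1}\sum_i(a_{ni}-a_i)^2=o_p(1)$. Replacing $\hat\sigma$ by $1$ and $B_{ij}$ by $B(Y_i,Y_j)$ changes $a_{ni}$ by at most
$$C\epsilon_n+C|\hat\sigma^{-1}-1|\Big(|U_i|+n^{-1}\sum_j|U_j|\Big),$$
whose average square over $i$ tends to zero. After the replacement, the terms with $j\ne i$ are, given $(U_i,Y_i)$, bounded and independent with mean $a_i$. The remaining mean squared error is thus $O(1/n)$, proving the claim.

The $a_{ni}$ depend only on the pairs $(U_j,Y_j)$. Hence, by (2.1),
$$\mathrm E\Big[\Big\|n^{-1/2}\sum_i(a_{ni}-a_i)\mathbf Z_i\Big\|^2\,\Big|\,(U_j,Y_j)_{j\le n}\Big]=(p-1)\delta_n,$$
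and the normalized sum is $o_p(1)$ by the conditional Chebyshev inequality. By Cauchy-Schwarz and symmetry,
$$n^{-1}\sum_ia_{ni}U_i\xrightarrow{p}\mathrm E[Ua(U,Y)]=\mathrm E[(U-U')K'(U-U')B(Y,Y')]=\lambda.$$
Also $\sqrt n\,r=n^{-1/2}\sum_iU_i\mathbf Z_i+o_p(1)=O_p(1)$. Therefore
$$\sqrt n\,\nabla G_n(0)=n^{-1/2}\sum_i(a_i-\lambda U_i)\mathbf Z_i+o_p(1).\tag{A.2}$$

*Step 3: The limit.* By (A.1) and (A.2), $v_n=O_p(n^{-1/2})$. Since $r=O_p(n^{-1/2})$ as well,
$$\rho_n(v_n)^2=\hat\sigma^2+O_p(n^{-1})=1+n^{-1}\sum_i(U_i^2-1)+O_p(n^{-1}).$$
Using $\mathrm EU^4<\infty$, we obtain
$$\sqrt n(\eta_n-\eta)=n^{-1/2}\sum_i\Big\{\frac{a_i-\lambda U_i}{\gamma}\,\alpha\mathbf Z_i-\frac{U_i^2-1}{2}\,\eta\Big\}+o_p(1).$$
The two terms in braces are centered, square integrable, and uncorrelated by (2.1). Since $\mathrm E(a_i-\lambda U_i)^2=\mathrm Ea_i^2-\lambda^2$ and $\alpha\alpha^T=\Sigma^{-1}-\eta\eta^T$, the central limit theorem finishes the proof. $\square$

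The rest of the Appendix concerns the negative results. Call a law *finite* if $\mathbf X=(X_1,X_2)^T$ has finite support and identity covariance, $Y\in\{0,1\}$ is nonconstant, and $X_2\perp\!\!\!\perp(X_1,Y)$. Take $\eta=(1,0)^T$. Formula (2.3) still holds, as its proof uses only (2.1). A finite law need not have a central subspace, so we perturb it.

**Lemma 2.** *For each finite law there is a sequence of compactly supported laws satisfying (A), with $\Sigma=\mathbf I$, $\eta=(1,0)^T$, and binary $Y$, along which $\gamma$ and $H$ converge to those of the finite law, the latter uniformly on the unit circle.*

**Proof.** Let $T_1,T_2$ be uniform on $[-1,1]$, independent of each other and of the data. With probability $\delta$ replace $(X_1,Y)$ by $(T_1,1\{T_1>0\})$. Independently, with probability $\delta$ replace $X_2$ by $T_2$. Then $X_2\perp\!\!\!\perp(X_1,Y)$ still holds, so $\eta$ spans a dimension reduction subspace.

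The new law of $\mathbf X$ dominates Lebesgue measure on $[-1,1]^2$, and $P(Y=1\mid\mathbf X=x)=1\{x_1>0\}$ for Lebesgue-almost every $x$ in that square. If $\beta_2\ne0$, each level line of $\beta^Tx$ near the origin meets both halves of the square in positive length. By Fubini's theorem, this probability is not almost everywhere a function of $\beta^Tx$. Nor is it constant. Hence $\eta$ spans the central subspace.

Rescale each coordinate to unit variance and let $\delta\to0$. The supports stay bounded, the scale factors tend to one, and the unscaled laws converge in total variation. The convergence follows from Definition 1, (3.1), and
$$\gamma=\mathrm E\big[\{(U-U')K'(U-U')-2K''(U-U')\}B(Y,Y')\big].\qquad\square\tag{A.3}$$

**Proof of Proposition 4.** Let $X_1,X_2$ be independent, each taking the values $0$, $m^3$, $m^3+m$ with probabilities $1-q$, $q/2$, $q/2$. Their variance is $q(1-q)(m^3+m/2)^2+qm^2/4$. Choose $q\in(0,1/2)$ to make it one; then $q\le2m^{-6}$. Put $Y=1\{X_1>0\}$.

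By (3.1), $H(\beta)=\kappa q^2(1-q)^2M(\beta)$, where $M=M_{11}+M_{00}-2M_{10}$ and
$$M_{yy'}(\beta)=\mathrm E[K(\beta^T(\mathbf X-\mathbf X'))\mid Y=y,Y'=y'].$$
Conditionally on $X_2-X_2'$, the combination defining $M$ lies in $[-2,2]$. On the event $X_2=X_2'$, which has probability at least $1-2q$, it equals $g(\beta_1)$, where
$$g(c)=\tfrac32+\tfrac12K(cm)-K(cm^3)-K(c(m^3+m)).$$
Thus $|M(\beta)-g(\beta_1)|\le8q<0.03$. Now
$$g(c)\le\tfrac32+\tfrac12e^{-1/2}<1.81\quad(|c|\ge1/m),$$
whereas
$$g(m^{-2})\ge\tfrac32+\tfrac12e^{-1/18}-2e^{-9/2}>1.95.$$
On the unit circle, therefore, $M<1.84$ when $|\beta_1|\ge1/m$, and $M>1.92$ when $\beta_1=m^{-2}$.

Next let $f(x)=xK'(x)-2K''(x)=(2-3x^2)e^{-x^2/2}$. This lies in $(-0.3,0)$ for $x\ge3$. By (A.3),
$$\frac{\gamma}{\kappa q^2(1-q)^2}=3+\tfrac12f(m)-f(m^3)-f(m^3+m)>0.$$
Lemma 2 transfers the gap in $H$ and the positivity of $\gamma$ to a law satisfying (A). The last assertion follows from Proposition 2 and the compactness of $\mathcal M$. $\square$

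**Proof of Proposition 5.** Proposition 1 shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). By Lemma 2, $\eta$ maximizes $H$ on the unit circle for every finite law.

Let $\mu$ be a finitely supported signed measure of total mass zero, with $\hat\mu(t)=\int e^{itx}\mu(dx)$. Choose a finitely supported $X_1$ of variance one that charges every atom of $\mu$. For instance, put a small mass on those atoms and the rest on two suitably spaced points. For small $\epsilon>0$, set
$$P(Y=1\mid X_1=x)=\tfrac12+\epsilon\,\mu\{x\}/P(X_1=x).$$
By (3.1), $D=\kappa\epsilon^2|\hat\mu|^2$. Independently, let $X_2=\pm N$ with probability $1/(2N^2)$ each, and $X_2=0$ otherwise. It has variance one, and its characteristic function tends to one as $N\to\infty$. Letting $N\to\infty$ in $H(c,\sqrt{1-c^2})\le H(\eta)$ and using (2.3), we get
$$\int|\hat\mu(t)|^2\{w(t)-c^{-1}w(t/c)\}\,dt\ge0,\qquad0<c<1.\tag{A.4}$$

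Let $\psi$ be real, even, smooth, and compactly supported away from zero. Then $\psi(t)=\int e^{itx}f(x)dx$ for a real Schwartz function $f$ with integral zero. Choose measurable maps $\tau_j$ of finite range with $|\tau_j(x)|\le|x|$ and $\tau_j(x)\to x$, and let $\mu_j$ be the image of $f(x)dx$ under $\tau_j$. Then $\mu_j$ has mass zero, $\hat\mu_j\to\psi$ pointwise, and $|\hat\mu_j(t)|\le|t|\int|xf(x)|dx$.

By dominated convergence, (A.4) holds with $\psi$ in place of $\hat\mu$. Since $\psi$ is arbitrary and $w$ is even and continuous, $tw(t)\ge(t/c)w(t/c)$ for all $t>0$ and $0<c<1$. This is (M). $\square$

## References

Böttcher, B., Keller-Ressel, M. and Schilling, R. L. (2018). Detecting independence of random vectors: generalized distance covariance and Gaussian covariance. *Mod. Stoch. Theory Appl.* **5**, 353-383.

Chen, X., Chen, Y., He, S. and Zhang, J. (2026). Hilbert-Schmidt Fréchet index regression for metric-space responses. arXiv:2612.38719.

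Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. and Smola, A. J. (2008). A kernel statistical test of independence. *Adv. Neural Information Processing Systems* **20**, 585-592.

Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

Liu, K. and Ruan, F. (2024). On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41**, 2263-2291.

Sheng, W. and Yin, X. (2013). Direction estimation in single-index models via distance covariance. *J. Multivariate Anal.* **122**, 148-161.

Wu, R., Deng, C. and Chen, X. (2021). High-dimensional sparse single-index regression via Hilbert-Schmidt independence criterion. arXiv:2105.08230.

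Zhang, N. and Yin, X. (2015). Direction estimation in single-index regressions via Hilbert-Schmidt independence criterion. *Statist. Sinica* **25**, 743-758.
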